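\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Exact Recovery for RobustPhaseMax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear program RobustPhaseMax. Hand and Voroninski proved that it recovers a fixed $x_0\in\R^n$ exactly from an anchor vector and $O(n)$ Gaussian magnitude measurements, even if an adversary alters a constant fraction of them. We give a short, self-contained proof of their theorem. Optimality of $x_0$ follows from a piecewise linear inequality, which only needs to be checked in directions orthogonal to $n-1$ of the measurement vectors. Such a direction is independent of the remaining vectors, so one scalar Chernoff bound and one union bound finish the proof. No nets, random matrix estimates or empirical process theory are needed. The argument also allows a less accurate anchor and gives the optimal corruption fraction in the theorem.
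\end{abstract}

\section{Introduction}

In many measurement systems a small part of the data is grossly wrong, and one does not know which part. For linear measurements, linear programming can remove a constant fraction of such errors exactly \cite{DMT}. Phase retrieval raises the same question for the nonlinear measurements $|\ip{a_i}{x_0}|$. The semidefinite program PhaseLift \cite{CSV} has a variant that withstands a constant fraction of errors \cite{Hand}, at the price of optimizing over $n\times n$ matrices. Nonconvex methods that work directly in $\R^n$ are analyzed in \cite{ZCL,DR,KL}.

A convex approach in $\R^n$ is PhaseMax, due to Bahmani and Romberg \cite{BR1} and to Goldstein and Studer \cite{GS}, with an elementary analysis in \cite{HV1}. It maximizes correlation with an anchor vector, treating the measured magnitudes as upper bounds. Hand and Voroninski \cite{HV2} added penalized slack variables and proved that the resulting program, RobustPhaseMax, tolerates adversarial corruptions with $O(n)$ Gaussian measurements. Their proof goes through seven lemmas. It uses singular value bounds for Gaussian and sub-Gaussian matrices, a Hoeffding-type inequality, an $\eps$-net, a trigonometric integral, and three union bounds over the possible sets of corrupted indices.

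We know of no other proof of this theorem. The closest later work is on anchored regression. Bahmani and Romberg \cite{BR2} bound a one-sided loss from below by the positive part of its linearization, and control the latter with the small-ball method. Bahmani \cite{Bah} uses a PAC-Bayesian argument for a family of penalized estimators, whose form RobustPhaseMax takes once its slack variables are eliminated. In both papers the error bound grows with the $\ell_1$ norm of the noise, so it does not give exact recovery from corrupted data.

In all three analyses, much of the work goes into making a probabilistic estimate uniform over a continuum of directions. In this paper we avoid that step. The inequality we need is linear on each of the cones cut out by the hyperplanes $a_i^\perp$, so it is enough to check it on the edges of these cones. An edge is determined by $n-1$ of the $a_i$, and is a fixed vector as far as the others are concerned. What remains is a tail bound for a sum of independent real random variables, which we derive from Markov's inequality.

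The ingredients are classical. Our opening step, which perturbs the candidate solution and linearizes the constraints, follows \cite{HV2}, and the use of positive parts is as in \cite{BR2,Bah}. The reduction to edges is a form of the decomposition into elementary vectors \cite{Roc}. Conditioning on the few samples that determine an object, and testing it on the rest, is the sample compression argument of Littlestone and Warmuth \cite{LW,FW}. The threshold inequality \eqref{threshold} is familiar from conditional value-at-risk \cite{RU}. Our contribution is to combine these into a proof that needs none of the concentration theorems above.

\section{Main result}

Write $t^+=\max(t,0)$ and $t^-=\min(t,0)$, entrywise for vectors. We observe
\[
b_i=|\ip{a_i}{x_0}|+\eta_i,\qquad i=1,\ldots,m,
\]
where $\eta\in\R^m$ is sparse. Given an anchor $\phi\in\R^n$ and a penalty $\lambda>0$, RobustPhaseMax is
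\begin{equation}\label{RPM}
\begin{array}{ll}
\displaystyle\max_{x\in\R^n,\ e\in\R^m} & \ip{\phi}{x}-\lambda\sum_{i=1}^m e_i\\[.8em]
\text{subject to} & |\ip{a_i}{x}|\le b_i+e_i,\quad e_i\ge0,\quad i=1,\ldots,m.
\end{array}
\end{equation}
Throughout, $z\sim\mathcal N(0,1)$. For $R>0$ let
\[
\delta(R)=\PP(|z|>R),\qquad
\tau(R)=\E\bigl[|z|\,\mathbf 1_{|z|>R}\bigr]=\sqrt{2/\pi}\;\ee^{-R^2/2}.
\]

\begin{theorem}\label{thm:main}
Let $0\le\rho<1$ and $M\ge\sqrt{2\pi}$. Take any $R>0$ large enough that $M\tau(R)<1-\rho$, and put $\delta=\delta(R)$. There are $c,\gamma>0$, depending only on $\rho,M,R$, with the following property. Fix a nonzero $x_0\in\R^n$, let $m\ge cn$, and let $a_1,\ldots,a_m\sim\mathcal N(0,I_{n\times n})$ be independent. Then with probability at least $1-2\ee^{-\gamma m}$, the point $(x_0,-\eta^-)$ is the unique maximizer of \eqref{RPM} for all $\phi,\lambda,\eta$ such that
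\[
\|\phi-x_0\|_2\le\rho\|x_0\|_2,\qquad
\frac{\sqrt{2\pi}}{m}\|x_0\|_2\le\lambda\le\frac Mm\|x_0\|_2,\qquad
|\supp(\eta)|\le\delta m.
\]
\end{theorem}

Theorem 1 of \cite{HV2} states that for each $M\ge7$ there are $c,\gamma,\delta>0$ for which this conclusion holds with probability at least $1-9m\ee^{-\gamma m}$, under the hypotheses $\|\phi-x_0\|_2<0.5\|x_0\|_2$ (which forces $x_0\neq0$) and $\frac7m\|x_0\|_2\le\lambda\le\frac Mm\|x_0\|_2$. As $\sqrt{2\pi}<7$, it follows from the case $\rho=1/2$ above.

The corruption fraction, left unspecified in \cite{HV2}, is now explicit. For $\rho=1/2$ and $M=7$ one may take $R=2.2$, which gives $\delta>0.027$. We have not tried to optimize $c$ or $\gamma$, but the condition on $R$ is sharp apart from the case of equality, as the next statement shows. It is not used in the proof of Theorem \ref{thm:main}. Thresholds of a similar kind are known for $\ell_1$ decoding \cite{DMT} and for phase retrieval by least absolute deviations \cite{HLX}.

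\begin{proposition}\label{prop:sharp}
Suppose that $M\tau(R)>1-\rho$. Let $\|x_0\|_2=1$, $\phi=(1-\rho)x_0$ and $\lambda=M/m$. With probability tending to $1$ as $m\to\infty$, there is an $\eta$ with $|\supp(\eta)|\le\delta(R)m$ for which $(x_0,-\eta^-)$ is not a maximizer of \eqref{RPM}.
\end{proposition}

To see this, choose $R'>R$ with $M\tau(R')>1-\rho$, and replace every measurement larger than $R'$ by zero. By the law of large numbers, the corrupted fraction tends to $\delta(R')<\delta(R)$, and the objective at $(x_0,-\eta^-)$ tends to $1-\rho-M\tau(R')<0$. But $(0,0)$ is feasible and has objective $0$.

\section{Proofs}

Dividing $x_0,\phi,\lambda,\eta,x,e$ by $\|x_0\|_2$ preserves the constraints and rescales the objective, so we take $\|x_0\|_2=1$. Write $\tau=\tau(R)$ and
\[
v_i=\sgn(\ip{a_i}{x_0})\,a_i,\qquad\text{so that}\qquad \ip{v_i}{x_0}=|\ip{a_i}{x_0}|.
\]
We will have $c\ge1$, and hence $m\ge n$. Almost surely any $n$ of the $v_i$ are linearly independent, and we assume this. Call a unit vector an \emph{edge} if it is orthogonal to $n-1$ of the $v_i$. For $\Omega\subset\{1,\ldots,m\}$ and $h\in\R^n$, define
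\[
L_\Omega(h)=\sum_{i=1}^m\ip{v_i}{h}^+-\sum_{i\in\Omega}|\ip{v_i}{h}|.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Omega=\supp(\eta)$. The point $(x_0,-\eta^-)$ is feasible because $b_i-\eta_i^-=|\ip{a_i}{x_0}|+\eta_i^+$. Let $(x,e)=(x_0+h,-\eta^-+g)$ be a different feasible point. We must show that $\lambda\sum_i g_i>\ip{\phi}{h}$.

The constraints $\ip{v_i}{x}\le b_i+e_i$ and $e_i\ge0$ read
\[
g_i\ge\ip{v_i}{h}-\eta_i^+\qquad\text{and}\qquad g_i\ge\eta_i^-.
\]
For $i\notin\Omega$, both $\eta_i^+$ and $\eta_i^-$ vanish, so $g_i\ge\ip{v_i}{h}^+$. For $i\in\Omega$, one of them vanishes, so $g_i\ge\ip{v_i}{h}^-=\ip{v_i}{h}^+-|\ip{v_i}{h}|$. If $h=0$, then the nonzero vector $g$ has nonnegative entries, and we are done. In general $\sum_i g_i\ge L_\Omega(h)$, so it remains to prove
\begin{equation}\label{goal}
\lambda L_\Omega(h)>\ip{\phi}{h}\qquad\text{for all }h\ne0.
\end{equation}

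By Lemma \ref{lem:edges} below, it is enough to prove \eqref{goal} for edges. Apply Lemma \ref{lem:tail} with $\eps=(1-\rho)/M-\tau\in(0,1)$, and put $\gamma=\eps^2/16$. On the event of that lemma, which does not involve $\phi$, $\lambda$ or $\eta$, every edge $u$ satisfies
\[
\lambda L_\Omega(u)
>\lambda m\,\frac{1+\ip{x_0}{u}}{\sqrt{2\pi}}-\lambda m\,\frac{1-\rho}{M}
\ge\ip{x_0}{u}+\rho
\ge\ip{\phi}{u}.
\]
The second inequality uses $\sqrt{2\pi}\le\lambda m\le M$ and $1+\ip{x_0}{u}\ge0$. The third uses $\|\phi-x_0\|_2\le\rho$.
\end{proof}

Two lemmas were used above. The first is deterministic. It relies on the basic fact of linear programming that a linear function on a nonempty bounded polyhedron in $\R^n$ attains its minimum at a vertex, where at least $n$ of the defining constraints hold with equality \cite[Chapter 2]{BT}.

\begin{lemma}\label{lem:edges}
If $F(h)=\lambda L_\Omega(h)-\ip{\phi}{h}$ is positive at every edge, then it is positive at every $h\neq0$.
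\end{lemma}

\begin{proof}
Fix $h\ne0$. Since $F$ is positively homogeneous and the $v_i$ span $\R^n$, we may scale $h$ so that $\sum_i|\ip{v_i}{h}|=1$. Choose signs $\sigma_i\in\{\pm1\}$ with $\sigma_i\ip{v_i}{h}\ge0$. Then $h$ lies in the polyhedron
\[
P=\Bigl\{w\in\R^n:\ \sigma_i\ip{v_i}{w}\ge0\text{ for all }i,\quad \sum_{i=1}^m\sigma_i\ip{v_i}{w}=1\Bigr\},
\]
which is bounded because the $v_i$ span $\R^n$. No $\ip{v_i}{w}$ changes sign on $P$, so $F$ agrees there with a linear function. Hence $F(h)\ge F(w)$ for some vertex $w$ of $P$. This vertex is nonzero and is orthogonal to at least $n-1$ of the $v_i$. It is therefore a positive multiple of an edge, and $F(w)>0$.
\end{proof}

The second lemma bounds $L_\Omega$ from below on the edges.

\begin{lemma}\label{lem:tail}
For each $\eps\in(0,1)$ there is a $c\ge1$ such that, if $m\ge cn$, then with probability at least $1-2\ee^{-\eps^2m/16}$,
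\[
\frac1m L_\Omega(u)>\frac{1+\ip{x_0}{u}}{\sqrt{2\pi}}-\tau-\eps
\qquad\text{for all edges $u$ and all $\Omega$ with $|\Omega|\le\delta m$.}
\]
\end{lemma}

\begin{proof}
First we remove $\Omega$. Let $f(t)=t^+-(|t|-R)^+$. Both terms lie in $[0,|t|]$, so $|f(t)|\le|t|$. Applying $|t|\le R+(|t|-R)^+$ to the terms indexed by $\Omega$ gives
\begin{equation}\label{threshold}
L_\Omega(u)\ge\sum_{i=1}^m f(\ip{v_i}{u})-R\delta m\qquad\text{whenever }|\Omega|\le\delta m.
\end{equation}

Second, we treat a single edge. Fix a set $J$ of $n-1$ indices, condition on $(a_j)_{j\in J}$, and let $u$ be either of the two unit vectors orthogonal to these $a_j$. The variables $Y_i=f(\ip{v_i}{u})$ vanish for $i\in J$ and are i.i.d.\ for $i\notin J$. For $i\notin J$, the variable $|\ip{v_i}{u}|=|\ip{a_i}{u}|$ has the law of $|z|$. Also $\E v_i=(\E|z|)\,x_0$, because the component of $a_i$ orthogonal to $x_0$ is centered and independent of $\ip{a_i}{x_0}$. Using $t^+=(|t|+t)/2$ and $\E|z|=\sqrt{2/\pi}$, we find that these $Y_i$ have mean
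\[
\mu=\frac{1+\ip{x_0}{u}}{\sqrt{2\pi}}-\E(|z|-R)^+=\frac{1+\ip{x_0}{u}}{\sqrt{2\pi}}-\tau+R\delta.
\]
By \eqref{threshold}, the claim holds at $u$, for all $\Omega$ at once, provided that $\sum_iY_i>m(\mu-\eps)$.

Let $\theta=\eps/4$. Since $\ee^{-s}=2\cosh s-\ee^s\le2\cosh s-1-s$ and $|f(t)|\le|t|$, we have for $i\notin J$
\[
\E\,\ee^{-\theta Y_i}\le2\,\E\cosh(\theta z)-1-\theta\mu
=2\ee^{\theta^2/2}-1-\theta\mu
\le1+2\theta^2-\theta\mu
\le\ee^{2\theta^2-\theta\mu}.
\]
Markov's inequality and the bound $\theta\mu\le1$ now give
\[
\PP\Bigl(\sum_{i=1}^m Y_i\le m(\mu-\eps)\Bigr)
\le\ee^{\theta m(\mu-\eps)}\,\ee^{(m-n+1)(2\theta^2-\theta\mu)}
\le\ee^{\,n-\eps^2m/8}.
\]

Finally, we sum over the two choices of $u$, remove the conditioning, and sum over the $\binom{m}{n-1}\le m^n/n!\le(\ee m/n)^n$ choices of $J$. With $r=m/n$, the claim fails with probability at most
\[
2(\ee r)^n\,\ee^{\,n-\eps^2m/8}
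=2\exp\Bigl[m\Bigl(\frac{2+\log r}{r}-\frac{\eps^2}{8}\Bigr)\Bigr].
\]
It suffices to choose $c\ge1$ so that $(2+\log r)/r\le\eps^2/16$ for all $r\ge c$.
\end{proof}

\end{document}
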